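# Self-reporting without a clock: Recovering patience from the order of the observation types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient in an emergency department is either served, leaves and announces it, or leaves silently. Yefenof et al. (2018) estimate the patience distribution from these three categories together with a recorded time for each patient. We ask what can be learned when no time is recorded, and only the list of categories in order of arrival is kept. For a first-come-first-served queue with Poisson arrivals, unbounded waits and an arbitrary unknown service mechanism, we give a necessary and sufficient condition for the list to determine the patience distribution, in units of the mean interarrival time. The condition is that the probability of announcing is not eventually equal to its mean. With two or more exponential servers, no condition is needed. For bounded waits and a monotone probability of announcing, we estimate a patience distribution of smoothness $\beta$, up to a vanishing translation, at the rate $(\log\log n/\log n)^\beta$. We prove that this rate is optimal.

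## 1. Introduction

We consider the three types of survival data studied by Yefenof et al. (2018). A patient with patience time $T$ is offered a waiting time $W$. If $T\ge W$, the patient is served (Category 1). Otherwise the patient leaves, and either announces it (Category 2) or does not (Category 3). An announcement is made with an unknown probability $q(T)$. In that paper a time is recorded for every patient, and $q$ is a nuisance which complicates the estimation of the distribution $F$ of $T$.

Our question is whether the recorded times are needed at all. Suppose that patients take numbered tickets, and that a clerk marks what became of each number. The data are then a string such as
$$1\,1\,3\,3\,2\,1\,3\,1\,1\,2\,1\cdots,$$
with no arrival times, waiting times, service times or queue lengths. For independent patients, such a string would reveal only three proportions. Patients in one queue, however, are dependent. The service slot of a patient who leaves passes to the next patient, who has less time to wait for it. Along a run of consecutive leavers, the offered wait therefore decreases. If $q$ varies, the proportion of announcers drifts along the run, and this drift can replace the clock.

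We first show that the string determines $F$ and $q$ up to the last time $t^*$ at which $q$ differs from its mean, and in general no further. The service mechanism is arbitrary, and $q$ need not be smooth or monotone. Thus the variation of the nuisance $q$ is exactly what makes identification possible. We then show that for several exponential servers identification holds for every $q$. Finally, we construct a minimum distance estimator, which does not require stationarity, and give matching upper and lower bounds for its rate of convergence.

## 2. Brief Literature Review

Patience is usually estimated from recorded times. Brown et al. (2005) use the Kaplan–Meier estimator for call centers, where every abandonment is seen. Patilea and Rolin (2006) treat the three categories with a constant $q$, and Yefenof et al. (2018) allow an unknown function $q$. Ticket queues, in which abandonment is discovered only when a number is called, are analyzed by Jennings and Pender (2016).

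Queueing dynamics have been used to compensate for missing data at least since Larson (1990), who inferred queue statistics from the times at which services start and end. The closest work to ours is Inoue, Ravner and Mandjes (2023). They estimate a parametric patience distribution when leavers are not seen at all, using the arrival and departure times of those served. Part i) of our Lemma 1 is their equation (9) on a different scale. Related estimators appear in Bodas, Mandjes and Ravner (2023) and Podorojnyi and Ravner (2024). All these methods observe event times or queue lengths. We know of no earlier identification result that uses neither.

Some of our tools come from other fields. The iterated integrals of a monotone path are, up to a factor, the probabilities of words generated by Poisson processes. This is used by Chang et al. (2017), who credit it to T. Lyons. Our Lemma 2 is a version of the known principle that expected iterated integrals determine the law of a path; see Chevyrev and Lyons (2016). Powers of $\log\log n/\log n$ are the familiar rates for Poisson mixtures with bounded support (Hengartner, 1997), and our lower bound uses the standard device of matching moments. In our problem both the mixing distribution and the mixture kernel are unknown and infinite-dimensional, and it is the kernel that must be estimated.

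## 3. The Model

Patients arrive according to a Poisson process. Since the data carry no unit of time, we take the arrival rate to be one. Let $E_i$ be the interarrival time preceding patient $i$. Let $T_i$ be the patience time, and let $Y_i$ indicate whether the patient would announce leaving. The pairs $(T_i,Y_i)$ are independent and identically distributed, and independent of the arrivals. We assume that $T$ has a density $f$ and that $F(t)>0$ for all $t>0$. Write
$$q(t)=pr(Y=1\mid T=t),\qquad A(t)=\int_0^tq(u)f(u)\,du,\qquad \bar q=pr(Y=1).$$

Let $D_i<\infty$ be the wait that would be offered to someone arriving just after patient $i$. Service is first-come-first-served, and leavers use no service capacity. Thus
$$W_i=(D_{i-1}-E_i)^+,\qquad D_i=W_i\ \text{ if }T_i<W_i,\qquad D_i\ge W_i\ \text{ if }T_i\ge W_i. \tag{1}$$
We require only that $(E_i,T_i,Y_i,D_i)$ be adapted to a filtration $(\mathcal H_i)$, with $(E_i,T_i,Y_i)$ independent of $\mathcal H_{i-1}$. Any rule that chooses the $D_i$ in this way is called a *service mechanism*. This covers any number of servers, and service times that are dependent, nonstationary or responsive to congestion. As in Yefenof et al. (2018), $W_i$ is independent of $(T_i,Y_i)$. A *system* is a pair $(F,A)$ together with a mechanism.

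Only the categories $\mathcal C_1,\mathcal C_2,\ldots$ are observed. The $j$th *run* $Z_j$ is the possibly empty word in the letters 2 and 3 that precedes the $j$th served patient. Let $V_j$ be the value of $D$ when this run starts, with $V_1=D_0$.

We change the time scale by the increasing bijection $\Lambda(t)=\int_0^tF(u)\,du$ of $[0,\infty)$. For $x=\Lambda(t)>0$, define
$$\alpha(x)=\frac{A(t)}{F(t)},\qquad r(x)=\frac{1-F(t)}{F(t)},\qquad R(x)=\int_0^xr(u)\,du=t-x .$$
The function $\alpha$ is continuous and tends to $\bar q$ at infinity, and $r$ decreases to zero. The pair $(F,A)$ is recovered from $(R,\alpha)$ by
$$t=x+R(x),\qquad F(t)=\frac1{1+R'(x)},\qquad A(t)=\alpha(x)F(t). \tag{2}$$

Let $X_j=\Lambda(V_j)$, and let $S_j$ be $\Lambda$ evaluated at the wait of the $j$th served patient. Dropping the index $j$, we define the unobserved *profile* $(L,\omega)$ of a run by
$$L=X-S,\qquad \omega(u)=\alpha(S+u),\quad 0<u<L .$$
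Put $\omega_2=\omega$ and $\omega_3=1-\omega$. For a word $w=w_1\cdots w_N$ of length $|w|=N$, let
$$I_w(L,\omega)=\int_{L>u_1>\cdots>u_N>0}\ \prod_{i=1}^N\omega_{w_i}(u_i)\,du ,$$
and let $I_w=1$ for the empty word.

**Lemma 1.** *Conditionally on the history at the start of a run, the following hold.*

i) *$pr(S\le s)=e^{R(s)-R(X)}$ for $0\le s\le X$. That is, $S$ has law $e^{-R(X)}\rho$ on $[0,X]$, where $\rho(ds)=\delta_0(ds)+r(s)e^{R(s)}ds$.*

ii) *$pr(Z=w\mid S)=e^{-L}I_w(L,\omega)$.*

The proof is in Appendix A.1. For example,
$$pr(Z=32)-pr(Z=23)=\mathbb E\Big[e^{-L}\int_{L>u_1>u_2>0}\{\omega(u_2)-\omega(u_1)\}\,du\Big],$$
so the order of the two kinds of leavers reflects the drift of $\alpha$.

## 4. Identification

Identification has two stages. We pass from the runs to the profiles, and then from the profiles to $(R,\alpha)$. The first stage needs no assumptions.

**Lemma 2.** *The law of a run determines the law of its profile.*

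The proof is in Appendix A.2. For the second stage, define
$$t^*=\sup\{t>0:A(t)\ne\bar qF(t)\}\in[0,\infty],$$
where $\sup\emptyset=0$. Equivalently, $t^*$ is the smallest $t$ such that $q=\bar q$ holds $F$-almost everywhere on $(t,\infty)$. A system has *unbounded waits* if some $V_j$ is an unbounded random variable.

**Theorem 1.**

i) *Suppose that a system with pair $(F,A)$ has unbounded waits. Every other system that gives the same law to $(\mathcal C_i)$ has $\tilde F=F$ and $\tilde A=A$ on $[0,t^*)$.*

ii) *Suppose that $F(t)>F(t^*)$. Then there are two systems with unbounded waits and the same law of $(\mathcal C_i)$, one with the pair $(F,A)$ and one whose patience distribution differs from $F$ somewhere in $(t^*,t)$.*

iii) *If $q$ is constant, then for every $F$ there is a mechanism under which the categories are independent, with probabilities $1/2$, $q/2$ and $(1-q)/2$.*

*In particular, the categories determine $(F,A)$ under every mechanism with unbounded waits if and only if $F(t^*)=1$.*

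The proof is in Appendix A.3. The condition $F(t^*)=1$ holds whenever $q$ is strictly monotone. Of the three functions in the simulations of Yefenof et al. (2018), it holds for $q(t)=e^{-12t}$ and $q(t)=1-e^{-12t}$, and it fails for $q(t)=1/2$.

The failure is due to the unknown mechanism. It disappears in the standard many-server model, in which $c$ servers have independent exponential service times of rate $\mu$.

**Theorem 2.** *Among the initially empty $M/M/c+G$ queues with unknown $c\ge2$ and unknown $\mu$, the law of $(\mathcal C_i)$ determines $F$, $A$ and $c\mu$.*

The proof is in Appendix A.4.

## 5. Nonparametric estimation

We return to an arbitrary mechanism and estimate $F$ from the first $n$ runs. Fix $\beta\ge1$, $K\ge1$ and $0<t_0<t_1<\tau\le b$. We use the following assumptions.

- **(A1)** The density satisfies $f\le K$. On $[0,\tau]$, $f\ge1/K$ and $F$ has Hölder norm of order $\beta$ at most $K$.
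- **(A2)** The ratio $A/F$ is nonincreasing, and $(A/F)'\le-F/K$ almost everywhere on $(0,\tau)$.
- **(A3)** $V_j\le b$ for all $j$.

Since $(A/F)'(t)=-f(t)F(t)^{-2}\int_0^t\{q(u)-q(t)\}f(u)\,du$, (A2) follows from (A1), for a larger $K$, when $q$ is nonincreasing with slope bounded away from zero on $[0,\tau]$. An increasing $q$ is handled by exchanging the letters 2 and 3. Assumption (A3) holds if patience and service times are bounded, or if the system caps the wait.

Let $\Theta$ be the set of pairs $\theta=(F,A)$ that satisfy (A1) and (A2). Let $p_{\theta,\pi}$ be the law of a run, given by Lemma 1, when $V$ has distribution $\pi$. Let $\hat p_n(w)$ be the fraction of $Z_1,\dots,Z_n$ that equal $w$. We choose $(\hat\theta_n,\hat\pi_n)$ to minimize
$$\|\hat p_n-p_{\theta,\pi}\|_2=\Big[\sum_w\{\hat p_n(w)-p_{\theta,\pi}(w)\}^2\Big]^{1/2},$$
to within $n^{-1/4}$, over $\theta\in\Theta$ and all distributions $\pi$ on $[0,b]$. A measurable choice exists because $\ell^2$ is separable. The estimator $\hat F_n$ is the first component of $\hat\theta_n$.

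Adding the same constant to all the $T_i$ and $V_j$ does not change the categories. Hence the origin of time is fixed only by our convention that the support of $T$ starts at zero. We therefore separate shape from location, and use the loss
$$\ell(\hat F,F)=\inf_{d\in\mathbb R}\ \sup_{t_0\le t\le t_1}|\hat F(t+d)-F(t)| .$$
Put $m=\log n/\log\log n$. The main step is the following stability bound.

**Lemma 3.** *There are $C$ and $n_0$, depending only on $\beta,K,t_0,t_1,\tau,b$, such that the following holds for $n\ge n_0$. Let $\theta,\tilde\theta\in\Theta$, and let $\pi,\tilde\pi$ be distributions on $[0,b]$ with*
$$\pi([\tau,b])\ge1/K,\qquad \|p_{\theta,\pi}-p_{\tilde\theta,\tilde\pi}\|_2\le3n^{-1/4}.$$
*Then for some $d$ with $|d|\le Cm^{-1/2}$,*
$$\sup_{t_0\le t\le t_1}|\tilde F(t+d)-F(t)|\le Cm^{-\beta}.$$

The proof is in Appendix A.5. Let $\mathcal E_n$ be the event that at least $n/K$ of $V_1,\dots,V_n$ are $\tau$ or more.

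**Theorem 3.**

i) *Under (A1)–(A3), for $n\ge n_0$ and with probability at least $pr(\mathcal E_n)-n^{-1/2}$,*
$$\ell(\hat F_n,F)\le C\Big(\frac{\log\log n}{\log n}\Big)^{\beta},\qquad \sup_{[t_0,t_1]}|\hat F_n-F|\le C\Big(\frac{\log\log n}{\log n}\Big)^{1/2},$$
*where $C$ does not depend on $\theta$ or on the mechanism.*

ii) *Let $K$ be large enough. There is $c_0>0$ such that, even for the known mechanism $V_j\equiv\tau$,*
$$\liminf_{n\to\infty}\ \inf_{\hat F}\ \sup_{\theta\in\Theta}\ pr\Big\{\ell(\hat F,F)\ge c_0\Big(\frac{\log\log n}{\log n}\Big)^{\beta}\Big\}\ge\frac12 .$$
*The infimum is over all estimators, based on $n$ runs, whose values are distribution functions.*

The proof is in Appendix A.6.

## 6. Discussion

The order of the three categories determines the patience distribution without any recorded time. When the service mechanism is unknown, this works because the tendency to announce changes with patience. The recorded times remain valuable for precision: with them, Yefenof et al. (2018) obtain the rate $n^{-\beta/(2\beta+1)}$, whereas without them the optimal rate is logarithmic.

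The rate in Theorem 3 is sharp for the loss $\ell$. We do not claim that the bound $m^{-1/2}$ on the translation is sharp, and we give no rate for unbounded waits. The model also excludes time-varying arrival rates, service time spent calling absent patients, and patients of another class who take an idle server. These cases require further work.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

A run starts at a stopping time, so the subsequent triples $(E_i,T_i,Y_i)$ are independent of the history and have their original law. By (1), until the run ends, a patient who arrives $u$ time units after its start is offered the wait $(V-u)^+$.

Index the arrivals with $u<V$ by $t=V-u$. Classify them by the events $\{T\ge t\}$, $\{T<t,Y=1\}$ and $\{T<t,Y=0\}$. This gives three independent Poisson processes on $(0,V)$, with intensities $1-F$, $A$ and $F-A$. On the scale $x=\Lambda(t)$ the intensities are $r$, $\alpha$ and $1-\alpha$.

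The variable $S$ is the largest point of the first process. If that process has no point, the first arrival after time $V$ is served at once, and $S=0$. This proves i). The run lists the types of the points of the other two processes in $(S,X)$, in decreasing order. Their total intensity is one, so the formula for the density of a Poisson process gives ii). ∎

### A.2. Proof of Lemma 2

Splitting a product of two simplices according to the order of all the variables gives the shuffle identity:
$$I_wI_{w'}\ \text{ is a sum of }\binom{|w|+|w'|}{|w|}\text{ terms }I_{w''},\text{ each with }|w''|=|w|+|w'|. \tag{3}$$
Thus the linear span $\mathcal A$ of the $I_w$ is an algebra. It contains
$$L=I_2+I_3,\qquad M_j:=\int_0^Lu^j\omega(u)\,du=j!\sum_{|w|=j}I_{2w}, \tag{4}$$
and therefore it separates profiles. By Lemma 1, the law of the run determines $\mathbb E(e^{-L}\phi)$ for every $\phi\in\mathcal A$.

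Fix $w$, and consider the measure $B\mapsto\mathbb E(e^{-L}I_w;\,L\in B)$. Its moments are determined, because $L^jI_w\in\mathcal A$. It has a finite exponential moment, because $I_w\le L^{|w|}$. Hence the measure is determined, and so is $\mathbb E(e^{-L}\phi;\,L\le l)$ for all $l$ and all $\phi\in\mathcal A$.

On the set of all pairs $(L,\omega)$ with $0\le\omega\le1$, use the topology of convergence of $L$ and uniform convergence of $u\mapsto\int_0^{u\wedge L}\omega$. The set $\{L\le l\}$ is compact by the Arzelà–Ascoli theorem. Convergence implies weak-$*$ convergence of $\omega_21_{(0,L)}$ and $\omega_31_{(0,L)}$, and hence of their tensor products. So each $I_w$ is continuous. By the Stone–Weierstrass theorem, the law of the profile is determined on $\{L\le l\}$. Now let $l\to\infty$. ∎

### A.3. Proof of Theorem 1

**Part i).** We may assume $t^*>0$, so that $\alpha$ is not constant. Fix a run for which $V$ is unbounded. By Lemma 2, its profile has the same law in both systems.

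We first identify $\alpha$. Take any $l$ such that $\alpha$ is not constant on $(0,l)$. The event
$$\{L>l,\ \omega=\alpha\text{ on }(0,l)\}$$
has positive probability, since in the first system it contains $\{S=0,X>l\}$. Suppose that $\tilde\alpha$ and $\alpha$ differ on $(0,l)$. The law of $\tilde S$ is absolutely continuous away from zero. Hence the set of $s>0$ with $\tilde\alpha(s+\cdot)=\alpha$ on $(0,l)$ has positive Lebesgue measure. It therefore contains pairs $s,s+h$ with $h>0$ arbitrarily small. For each such pair,
$$\alpha(u+h)=\tilde\alpha(s+h+u)=\alpha(u),\qquad 0<u<l-h .$$
A continuous function with arbitrarily small periods is constant, which is a contradiction. Letting $l\to\infty$ gives $\tilde\alpha=\alpha$.

We next identify $R$. Fix $y<\Lambda(t^*)$. Somewhere beyond $y$, the function $\alpha$ takes a value $a\ne\bar q$. Since $\alpha$ is continuous and tends to $\bar q$, there is a largest point $z$ with $\alpha(z)=a$, and $z>y$.

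Let $s\le y$ and $x>z+y$, and suppose that $(S,X)=(s,x)$ and $(S,X)=(s',x')$ give the same profile. The point $u=z-\min(s,s')$ lies in $(0,L)$. Evaluating the profile there gives $\alpha(z+|s-s'|)=a$. Hence $s'=s$, and so $x'=x$.

It follows that, for $s\le y$, the event $\{S\le s,\ X>z+y\}$ corresponds in both systems to the same $\sigma$-compact set of profiles. By Lemma 1,
$$e^{R(s)}\,\mathbb E\{e^{-R(X)};X>z+y\}=e^{\tilde R(s)}\,\mathbb E\{e^{-\tilde R(\tilde X)};\tilde X>z+y\}.$$
The left side is positive. Dividing by the same equality at $s=0$ gives $\tilde R=R$ on $[0,y]$. Part i) now follows from (2).

**Parts ii) and iii).** Suppose that $F(t^*)<1$, and put $x^*=\Lambda(t^*)$. Then $\alpha=\bar q$ on $(x^*,\infty)$. Define
$$J(F)=\int_{x^*}^\infty e^{R(x)-x}dx=\tfrac12e^{t^*-2x^*}+\tfrac12\int_{t^*}^\infty e^{u-2\Lambda(u)}du<\infty. \tag{5}$$
The second form follows by substituting $x=\Lambda(u)$ and using $(e^{u-2\Lambda})'=(1-2F)e^{u-2\Lambda}$.

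Let $\Pi$ be the distribution function with density $e^{R(x)-x}/J(F)$ on $(x^*,\infty)$. If $X\sim\Pi$, then by Lemma 1 the pair $(S,X)$ has law
$$J(F)^{-1}\rho(ds)\,e^{-x}dx,\qquad x>\max(s,x^*). \tag{6}$$
Given $S>x^*$, we have $\omega\equiv\bar q$, and $L$ is standard exponential and independent of $S$. On this event the run is therefore independent of $S$, and $S$ has density proportional to $r(s)e^{R(s)-s}$. Let $\Sigma$ be the corresponding distribution function. Since $r$ is nonincreasing, $\Sigma\ge\Pi$.

Define a mechanism as follows. Draw $X_1$ from $\Pi$. If $S_j\le x^*$, draw $X_{j+1}$ afresh from $\Pi$. If $S_j>x^*$, put $X_{j+1}=\Pi^{-1}\{\Sigma(S_j)\}$. In both cases $X_{j+1}\ge S_j$, as (1) requires.

By induction, $X_{j+1}$ has law $\Pi$ given $Z_1,\dots,Z_j$. Indeed, given these runs and $S_j>x^*$, the variable $\Sigma(S_j)$ is uniform. So the runs are independent and identically distributed, and the waits are unbounded.

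If $q$ is constant, then $x^*=0$, and by (6) $L$ is standard exponential. The run length is then geometric with parameter $1/2$, and the letters are independent. This proves iii).

In general, (6) shows that the law of a run depends only on $\bar q$, on $J(F)$, and on the restriction of $(F,A)$ to $[0,t^*]$. Take nonzero smooth functions $g_1,g_2\ge0$ with disjoint compact supports in $(F(t^*),F(t))$, and put
$$\tilde F=F+\epsilon_1g_1(F)-\epsilon_2g_2(F).$$
For small $\epsilon_1,\epsilon_2\ge0$, this is a patience distribution. Let $\tilde q=q$ on $[0,t^*]$ and $\tilde q=\bar q$ afterwards. By (5), $J(\tilde F)-J(F)$ is negative at $(\epsilon_1,\epsilon_2)=(\epsilon,0)$ and positive at $(0,\epsilon)$. It therefore vanishes somewhere on the segment between these points. Applying the construction to $F$ and to this $\tilde F$ proves ii). ∎

### A.4. Proof of Theorem 2

In this queue the leavers do not affect the sequence $(X_j,S_j)$. Given that sequence, the numbers of letters 2 and 3 in the runs are independent Poisson variables, with means $G_j=\int_{S_j}^{X_j}\alpha$ and $L_j-G_j$. Their joint generating functions are the Laplace transforms of these means. Hence the law of $(L_j,G_j)_{j\ge1}$ is determined.

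Almost surely, $L_j=0$ if and only if $V_j=0$. Choose $j$ such that
$$\mathcal B=\{L_{j-1}=0,\ L_j>0,\ L_{j+1}=0\}$$
has positive probability; $j=c+1$ is one such choice.

The first two conditions say that the $(j-1)$th served patient did not wait and took the last free server. Given this, $V_j$ is exponential with rate $c\mu$. The third condition holds if and only if $S_j=0$ and, after the first server becomes free, one of the other $c-1$ servers finishes before the next arrival. Given $V_j=v$, its probability is
$$e^{-v+\Lambda(v)}\,\frac{(c-1)\mu}{1+(c-1)\mu}.$$

Now condition on $\mathcal B$, reweight by $e^{-L_j}=e^{-\Lambda(V_j)}$, and normalize. The resulting law of $(L_j,G_j)$ is that of $(\Lambda(V),\int_0^VA)$, where $V$ is exponential with rate $1+c\mu$.

The quantiles of the first coordinate determine the function $u\mapsto\Lambda\{u/(1+c\mu)\}$. Since $\Lambda(t)/t\to1$, they determine $c\mu$, and hence $\Lambda$ and $F$. The second coordinate then determines $A$. ∎

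### A.5. Proof of Lemma 3

We need an approximation lemma.

**Lemma 4.** *Let $k\ge5$ and $\epsilon>0$, and fix a ball centered at the origin of $\mathbb R^2$ or $\mathbb R^3$. Let $g$ be a $C^k$ function supported in the ball. Let $\sigma$ be real and $C^k$ near the support of $g$. There are $\eta>0$ and $C$, depending only on $k$, $\epsilon$, the ball and the two $C^k$ norms, such that the following holds for $m\ge1$ and $|\nu|\le\eta m$. On the ball, $ge^{\mathrm i\nu\sigma}$ is within $Cm^{4-k}$ of a polynomial of degree at most $\epsilon m$ whose coefficients have absolute sum at most $e^{Cm}$.*

*Proof.* Let $\eta'$ be $\epsilon/e^2$ divided by the radius of the ball, and choose $\eta$ with $2\eta\sup|\nabla\sigma|\le\eta'$. For $|\zeta|\ge\eta'm$, the phase $\{\nu\sigma(\xi)-\zeta\cdot\xi\}/|\zeta|$ is bounded in $C^k$, and its derivative in the direction of $\zeta$ is at most $-1/2$. Integrating by parts $k-1$ times bounds the Fourier transform of $ge^{\mathrm i\nu\sigma}$ at $\zeta$ by $C|\zeta|^{1-k}$. These frequencies therefore contribute at most $Cm^{4-k}$ to the inversion integral.

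For $|\zeta|<\eta'm$, replace $e^{\mathrm i\zeta\cdot\xi}$ in the inversion integral by its Taylor polynomial of degree $\lfloor\epsilon m\rfloor$. On the ball, that polynomial has error at most $e^{-\epsilon m}$. Its coefficients have absolute sum at most $e^{3\eta'm}$. Integration over $\zeta$ multiplies both bounds by at most $Cm^3$. ∎

We turn to Lemma 3. All constants and $o(1)$ terms below are uniform over the $(\theta,\pi,\tilde\theta,\tilde\pi)$ allowed there. We call $(\theta,\pi)$ system 1 and $(\tilde\theta,\tilde\pi)$ system 2, with expectations $\mathbb E_1$ and $\mathbb E_2$. In both systems, $L\le b$.

**Step 1: consistency.** We claim that
$$\sup_{[0,\tau]}\big(|F-\tilde F|+|A-\tilde A|\big)=o(1).$$
The functions $F$ and $A$ are $K$-Lipschitz. By the construction in A.1, $p_{\theta,\pi}(w)$ is continuous under uniform convergence of $(F,A)$ on $[0,b]$ and weak convergence of $\pi$.

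If the claim failed, compactness would give two limiting systems that differ on $[0,\tau]$ and have the same run law. Both would satisfy (A1) and (A2) up to time $b$, and the first would have $\pi([\tau,b])>0$. By Lemma 2, their profiles would have the same law.

The first argument in A.3, applied with $l<\Lambda(\tau)$, gives $\tilde\alpha=\alpha$ on $(0,\Lambda(\tau))$. By (A2), for $0\le s<s'<\Lambda(\tau)$, we have in both systems
$$\{S\le s,\ X>s'\}=\{L>0,\ \omega(0+)\ge\alpha(s+),\ \omega(L-)<\alpha(s')\}.$$
Dividing the probability of this event by its value at $s=0$ gives $\tilde R(s)=R(s)$. By (2), the two systems agree on $[0,\tau]$, a contradiction.

**Step 2: alignment.** Put $x_0=\Lambda(t_0)$, $x_1=\Lambda(t_1)$ and $\delta=\{\Lambda(\tau)-x_1\}/7$. Both $x_0$ and $\delta$ are bounded away from zero. Extend $\alpha$ and $\tilde\alpha$ continuously to the negative half-line with slope $-1$. They are nonincreasing. By (A2) and Step 1, both have slope at most $-1/K$ on $(-\infty,x_1+6\delta]$ when $n$ is large.

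Let $\kappa$ be a smooth probability density supported in $[x_1+2\delta,x_1+4\delta]$. By Step 1 and the bound on the slope, there is $\gamma=o(1)$ such that $\alpha_1=\alpha$ and $\alpha_2=\tilde\alpha(\cdot+\gamma)$ satisfy
$$\int\kappa\alpha_1=\int\kappa\alpha_2=:a. \tag{7}$$
Write $S^{(1)}=S$ and $S^{(2)}=\tilde S-\gamma$. In system $i$ we then have $\omega=\alpha_i(S^{(i)}+\cdot)$.

**Step 3: smooth coordinates.** Although $\alpha_i$ need not be smooth, the position of a profile is a smooth function of two elements of $\mathcal A$. Fix an integer $k\ge2\beta+6$, and put
$$\xi=(L,Q),\qquad Q=\int_0^Lu^{k+1}(L-u)^{k+1}\omega(u)\,du .$$
In system $i$ we have $Q=\Phi_i(L,S^{(i)})$, where
$$\Phi_i(L,s)=\int(z-s)_+^{k+1}(s+L-z)_+^{k+1}\alpha_i(z)\,dz .$$
The function $\Phi_i$ is $C^k$ and is nonincreasing in $s$. On the rectangle $[\delta,b+1+3\delta]\times[-3\delta,x_1+3\delta]$, its $C^k$ norm is bounded and $\partial_s\Phi_i\le-1/C$. Hence $(L,s)\mapsto(L,\Phi_i(L,s))$ has an inverse $\xi\mapsto(L,\sigma_i(\xi))$ on the image of the rectangle, and $\sigma_i$ is bounded in $C^k$.

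Choose smooth functions $\psi_0,\psi_1$ with values in $[0,1]$, as follows:

- $\psi_0$ is supported in $[-2\delta,x_1+2\delta]$ and equals one on $[-\delta,x_1+\delta]$.
- $\psi_1$ is supported in $[x_1+4\delta,b+1]$ and equals one on $[x_1+5\delta,b]$.

Let $\chi_i(\xi)=\psi_0(\sigma_i)\psi_1(\sigma_i+L)$ on the image of the rectangle, and $\chi_i=0$ elsewhere. Then $\chi_i$ is bounded in $C^k(\mathbb R^2)$. Since $\Phi_i$ is monotone in $s$, no point outside the rectangle is mapped into the support of $\chi_i$. Therefore, in system $i$,
$$\chi_i=\psi_0(S^{(i)})\,\psi_1(S^{(i)}+L),\qquad\text{and}\qquad\sigma_i=S^{(i)}\ \text{ whenever }\chi_i\ne0. \tag{8}$$

**Step 4: comparison of expectations.** Say that an expression $\phi=\sum c_wI_w$ has degree $\max|w|$ and size $\sum|c_w|/|w|!$. By (3), degrees add under multiplication and size is submultiplicative. By (4), $L$ has degree 1 and size 2, and $M_j$ has degree $j+1$ and size at most $2^j$. Also, $Q$ has degree $2k+3$ and bounded size.

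If $\phi$ has degree at most $m/8$ and size at most $e^{Cm}$, then Lemma 1 gives, for large $n$,
$$|\mathbb E_1(e^{-L}\phi)-\mathbb E_2(e^{-L}\phi)|\le3n^{-1/4}\,m^{m/8}e^{Cm}\le n^{-1/9}. \tag{9}$$
This is smaller than every power of $1/m$.

We apply Lemma 4 with $\epsilon=1/(40k+60)$ and with a ball large enough to contain all the supports and all the possible arguments. For any $g(\xi)$ and $\sigma(\xi)$ as in that lemma, approximating $e^Lge^{\mathrm i\nu\sigma}$ and using (9) gives
$$|\mathbb E_1(ge^{\mathrm i\nu\sigma})-\mathbb E_2(ge^{\mathrm i\nu\sigma})|\le Cm^{4-k},\qquad|\nu|\le\eta m. \tag{10}$$

**Step 5: the two coordinates nearly agree.** Consider the following function of the profile:
$$B=\chi_1(\xi)\Big\{\int_0^L\kappa(\sigma_1(\xi)+u)\,\omega(u)\,du-a\Big\}.$$
When $\chi_1\ne0$, the support of $\kappa$ lies in $[\sigma_1,\sigma_1+L]$. By (7) and (8), $B=0$ in system 1. In system 2,
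$$B=\chi_1\int\kappa(z)\{\alpha_2(z+S^{(2)}-\sigma_1)-\alpha_2(z)\}\,dz .$$
The bound on the slope gives $|B|\ge\chi_1\min(|S^{(2)}-\sigma_1|,\delta)/K$. Since $S^{(2)}-\sigma_1$ is bounded, $|B|\ge\chi_1|S^{(2)}-\sigma_1|/C$.

Apply Lemma 4, with $\nu=0$, to $\chi_1(\xi)$ and to $\chi_1(\xi)\kappa(\sigma_1(\xi)+u)$. This gives a real polynomial $\phi$ in $L$, $Q$ and the $M_j$ with $|\phi-B|\le Cm^{4-k}$ in both systems. By the choice of $\epsilon$, (9) applies to $\phi^2$. Since $|\phi|\le Cm^{4-k}$ in system 1, we obtain
$$\mathbb E_2\{\chi_1^2(S^{(2)}-\sigma_1)^2\}\le Cm^{8-2k}. \tag{11}$$

The same argument applies with the two systems exchanged. Together with (8), it gives $\mathbb E_1\{\chi_2^2(\chi_1-\chi_2)^2\}\le Cm^{8-2k}$. The integrand is a $C^k$ function of $\xi$, so (10) yields
$$\mathbb E_2\{\chi_2^2(\chi_1-\chi_2)^2\}\le Cm^{4-k}. \tag{12}$$

Using (10), (11) and (12) in turn, together with (8) and the Cauchy–Schwarz inequality, we get for $|\nu|\le\eta m$
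$$\begin{aligned}
\mathbb E_1(\chi_1^2e^{\mathrm i\nu S^{(1)}})&=\mathbb E_2(\chi_1^2e^{\mathrm i\nu\sigma_1})+O(m^{4-k})\\
&=\mathbb E_2(\chi_1\chi_2e^{\mathrm i\nu S^{(2)}})+O(m^{5-k})\\
&=\mathbb E_2(\chi_2^2e^{\mathrm i\nu S^{(2)}})+O(m^{2-k/2}).
\end{aligned}\tag{13}$$

**Step 6: removing the mechanism.** The support of $\psi_0$ lies to the left of the support of $\psi_1$. Hence (8) and Lemma 1 give
$$\mathbb E_i(\chi_i^2e^{\mathrm i\nu S^{(i)}})=a_i\int\psi_0^2(s)e^{\mathrm i\nu s}\rho_i(ds).$$
Here $\rho_1=\rho$, the measure $\rho_2$ is $\tilde\rho$ translated by $-\gamma$, and
$$a_1=\mathbb E_1\{\psi_1^2(X)e^{-R(X)}\}\in[e^{-b}/K,1],\qquad a_2=\mathbb E_2\{\psi_1^2(\tilde X-\gamma)e^{-\tilde R(\tilde X)}\}\in[0,1].$$
By (13), the signed measure $\Xi=\psi_0^2\,(a_1\rho_1-a_2\rho_2)$ satisfies
$$\Big|\int e^{\mathrm i\nu s}\,\Xi(ds)\Big|\le Cm^{-\beta-1},\qquad|\nu|\le\eta m. \tag{14}$$

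**Step 7: location.** For $x=\Lambda(t)$ with $t\le\tau$, we have $x\le tF(t)\le KF(t)^2$. Thus $r(x)\le(K/x)^{1/2}$. As $r$ is monotone, the density $\psi_0^2re^R$ has mass $O(\nu^{-1/2})$ on $(0,1/\nu)$ and variation $O(\nu^{1/2})$ on $[1/\nu,\infty)$. Its Fourier transform is therefore $O(\nu^{-1/2})$. The same holds in system 2.

The atoms of $\Xi$ are at $0$ and $-\gamma$. So (14) gives
$$|a_1-a_2e^{-\mathrm i\nu\gamma}|\le Cm^{-1/2},\qquad\eta m/2\le\nu\le\eta m .$$
Comparing moduli gives $|a_1-a_2|\le Cm^{-1/2}$. It follows that $\nu\gamma$ stays within $Cm^{-1/2}$ of $2\pi\mathbb Z$ on this whole interval of $\nu$. Hence $|\gamma|\le Cm^{-3/2}$, and
$$d:=\gamma+\log(a_1/a_2)=O(m^{-1/2}).$$

**Step 8: shape.** Let $\Psi(x)=\Xi((-\infty,x])$. It has bounded variation and vanishes for $x<-\delta$. On $[x_0/2,x_1+\delta]$,
$$\Psi(x)=a_1e^{R(x)}-a_2e^{\tilde R(x+\gamma)},$$
and by (A1) its Hölder norm of order $\beta+1$ is bounded there.

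Let $\mathcal K$ be a Schwartz function whose Fourier transform equals one near zero and is supported in $[-1,1]$. Put $\mathcal K_m(x)=\eta m\,\mathcal K(\eta mx)$. By (14) and Fourier inversion, $(\Psi*\mathcal K_m)'=\Xi*\mathcal K_m$ is uniformly $O(m^{-\beta})$. Also $\Psi*\mathcal K_m(-2\delta)=O(m^{-\beta})$, because $\mathcal K$ decays rapidly. Hence $\Psi*\mathcal K_m=O(m^{-\beta})$ on $[x_0,x_1]$.

The kernel has integral one and vanishing moments of all positive orders. By Taylor's formula and its rapid decay, convolution with $\mathcal K_m$ changes $\Psi$ and $\Psi'$ by $O(m^{-\beta})$ on $[x_0,x_1]$. Thus $|\Psi|+|\Psi'|\le Cm^{-\beta}$ there, and so
$$\tilde R(x+\gamma)=R(x)+\log(a_1/a_2)+O(m^{-\beta}),\qquad\tilde r(x+\gamma)=r(x)+O(m^{-\beta}).$$

Let $t\in[t_0,t_1]$ and $x=\Lambda(t)$. The point $\tilde t=x+\gamma+\tilde R(x+\gamma)$ equals $t+d+O(m^{-\beta})$. By (2), $\tilde F(\tilde t)=F(t)+O(m^{-\beta})$. Since $\tilde F$ is $K$-Lipschitz, the lemma follows. ∎

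### A.6. Proof of Theorem 3

**Part i).** Let $\pi_n$ be the empirical distribution of $V_1,\dots,V_n$. By Lemma 1, the vectors
$$\big(1\{Z_j=w\}-p_{\theta,\delta_{V_j}}(w)\big)_w$$
are martingale differences in $\ell^2$, with second moment at most one. Hence $\mathbb E\|\hat p_n-p_{\theta,\pi_n}\|_2^2\le1/n$.

Outside an event of probability at most $n^{-1/2}$, we thus have $\|\hat p_n-p_{\theta,\pi_n}\|_2\le n^{-1/4}$. The definition of the estimator then gives $\|p_{\hat\theta_n,\hat\pi_n}-p_{\theta,\pi_n}\|_2\le3n^{-1/4}$. On $\mathcal E_n$, Lemma 3 gives the first bound. It also gives the second, since $\hat F_n$ is $K$-Lipschitz.

**Part ii).** Take $F(t)=1-e^{-t}$ and $\alpha(x)=1/2-\epsilon_0\min\{x,\Lambda(\tau)\}$. Put $N=\lceil2m\rceil$. Divide the image under $\Lambda$ of the middle third of $[t_0,t_1]$ into $2N+2$ intervals $[y_i,y_i+h]$, so that $h\asymp1/m$.

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, and define $\tilde R$ by
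$$e^{\tilde R(x)}=e^{R(x)}+\epsilon_0h^{\beta+1}\sum_{i=1}^{2N+2}c_i\,\varphi\Big(\frac{x-y_i}h\Big).$$
Choose the $c_i$, with $\max|c_i|=1$, to solve the $2N+1$ homogeneous linear equations
$$\int x^je^x\,d(e^{\tilde R}-e^R)(x)=0,\qquad j=0,\dots,2N. \tag{15}$$
Define $(\tilde F,\tilde A)$ from $(\tilde R,\alpha)$ by (2).

We check that both pairs lie in $\Theta$. The difference $\tilde R-R$ is $O(\epsilon_0)$ in the Hölder norm of order $\beta+1$. So is its second derivative in the supremum norm, since $\beta\ge1$. For a small fixed $\epsilon_0$, the function $\tilde F$ is therefore a distribution function with bounded Hölder norm and with $f/2\le\tilde f\le2f$. It equals $F$ outside the middle third, and $\tilde\Lambda(\tau)=\Lambda(\tau)$. On $(0,\tau)$,
$$\tilde q=\alpha(\tilde\Lambda)-\epsilon_0\tilde F^2/\tilde f\in(0,1),\qquad(\tilde A/\tilde F)'=-\epsilon_0\tilde F,$$
and beyond $\tau$ both $\tilde q$ and $\tilde A/\tilde F$ equal the constant $\alpha\{\Lambda(\tau)\}$. The same holds for $(F,A)$. Thus both pairs lie in $\Theta$ when $K$ is large.

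Next we compare the laws of the data. Under the mechanism $V_j\equiv\tau$, the runs are independent, and
$$pr(Z=w)=e^{-\tau}\int_{[0,\Lambda(\tau)]}e^s\,I_w\{\Lambda(\tau)-s,\ \alpha(s+\cdot)\}\,\rho(ds).$$
Since $\alpha$ is affine on $[0,\Lambda(\tau)]$, the factor $I_w$ is a polynomial in $s$ of degree at most $2|w|$. By (15), the two run laws agree on all words of length at most $N$. Under either law, longer words have total probability at most $\tau^{N+1}/(N+1)!=n^{-2+o(1)}$. Hence the total variation distance between the two laws of $(Z_1,\dots,Z_n)$ tends to zero.

It remains to separate $F$ and $\tilde F$ in the loss $\ell$. We have $\sup|\tilde r-r|\ge h^\beta/C$, while $\sup|\tilde R-R|\le Ch^{\beta+1}$. By (2), for large $n$ there is a point $t$ in the middle third with
$$|\tilde F(t)-F(t)|\ge m^{-\beta}/C. \tag{16}$$

Suppose that a distribution function $\hat F$ satisfies
$$|\hat F(\cdot+d)-F|\le\varepsilon,\qquad|\hat F(\cdot+\tilde d)-\tilde F|\le\varepsilon\qquad\text{on }[t_0,t_1].$$
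Assume $\tilde d\ge d$; the other case is symmetric. Put $u=\min\{\tilde d-d,(t_1-t_0)/3\}$. Since $F(t_0)=\tilde F(t_0)$,
$$F(t_0+u)-\varepsilon\le\hat F(t_0+u+d)\le\hat F(t_0+\tilde d)\le F(t_0)+\varepsilon .$$
For small $\varepsilon$, this forces $\tilde d-d\le2K\varepsilon$. On the middle third we have $|\tilde F(t)-F(t+\tilde d-d)|\le2\varepsilon$, and hence $|\tilde F-F|\le2(1+K^2)\varepsilon$.

By (16), if $c_0$ is small enough, the events $\{\ell(\hat F,F)<c_0m^{-\beta}\}$ and $\{\ell(\hat F,\tilde F)<c_0m^{-\beta}\}$ are disjoint. Since the total variation distance tends to zero, one of them has probability at most $1/2+o(1)$ under its own system. ∎

## References

Bodas, S. A., Mandjes, M. and Ravner, L. (2023). Statistical inference for a service system with non-stationary arrivals and unobserved balking. arXiv:2311.16884.

Brown, L., Gans, N., Mandelbaum, A., Sakov, A., Shen, H., Zeltyn, S. and Zhao, L. (2005). Statistical analysis of a telephone call center: A queueing-science perspective. *Journal of the American Statistical Association* 100, 36–50.

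Chang, J., Duffield, N., Ni, H. and Xu, W. (2017). Signature inversion for monotone paths. *Electronic Communications in Probability* 22. arXiv:1612.04454.

Chevyrev, I. and Lyons, T. (2016). Characteristic functions of measures on geometric rough paths. *Annals of Probability* 44, 4049–4082.

Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Annals of Statistics* 25, 917–928.

Inoue, Y., Ravner, L. and Mandjes, M. (2023). Estimating customer impatience in a service system with unobserved balking. *Stochastic Systems* 13. arXiv:2005.03576.

Jennings, O. B. and Pender, J. (2016). Comparisons of ticket and standard queues. *Queueing Systems* 84. arXiv:1505.00819.

Larson, R. C. (1990). The queue inference engine: Deducing queue statistics from transactional data. *Management Science* 36, 586–601.

Patilea, V. and Rolin, J.-M. (2006). Product-limit estimators of the survival function for two modified forms of current-status data. *Bernoulli* 12, 801–819.

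Podorojnyi, D. and Ravner, L. (2024). Estimation of service value parameters for a queue with unobserved balking. arXiv:2409.04090.

Yefenof, J., Goldberg, Y., Wiler, J., Mandelbaum, A. and Ritov, Y. (2018). Self-reporting and screening: Data with current-status and censored observations. arXiv:1803.02402.
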